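\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ker}{Ker}
\begin{document}
\title{The successful parameters of the logarithmic alternative model for sparse recovery: arbitrary patterns and exponentially many switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhou, Wang and Ren showed that minimizing $\sum_i\log(1+|y_i|^q/p)$ subject to $Ay=b$ gives a sparsest solution for all sufficiently small $p$. We show that there need not be a single value of $p$ separating success from failure. For each $0<q\le1$, the set of $p$ that recover a unique sparsest solution can be any finite union of open intervals containing an interval $(0,p_0)$. For a signal with two entries equal to one and an $m\times n$ matrix with $3\le m\le n-2$, this set can have more than $\lfloor (n-3)/(m-1)\rfloor^{m-1}$ components. At full row rank it has at most $\binom nm+1$. For $q=1$ we determine the restricted isometry constant at which disconnected sets first occur. It is known that every $p$ recovers every $k$-sparse signal when $\delta_{2k}<1/\sqrt2$. For each $\delta\in(1/\sqrt2,1)$, all large $k$ and $C_\delta k\log(en/k)\le m\le n/2$, we construct a matrix with $\delta_{2k}\le\delta$ and a $k$-sparse signal for which the set has $2^{c_\delta m}$ components or more, although $l_1$-minimization recovers the signal. All results concern global minimizers and noiseless data.
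\end{abstract}
\textbf{keywords:} sparse recovery, logarithmic penalty, restricted isometry property, solution path

\section{Introduction}
Let $x\in\R^n$ have few nonzero entries, and let $A\in\R^{m\times n}$ with $m<n$. The direct way to reconstruct $x$ from $b=Ax$ is $l_0$-minimization,
\begin{equation}
\min_{y\in\R^n}\|y\|_0\quad \text{s.t.}\quad Ay=b .
\end{equation}
This problem is NP-hard \cite{FR}, and the count $\|y\|_0$ is often replaced by a continuous penalty. Wang, Zhou, Wang and Ren \cite{WZWR} study $l_{h_{p,q}}$-minimization,
\begin{equation}\label{model}
\min_{y\in\R^n}\|y\|_{h_{p,q}}=\sum_{i=1}^n\log\Big(1+\frac{|y_i|^q}{p}\Big)\quad \text{s.t.}\quad Ay=b,
\end{equation}
where $p>0$ and $0<q\le1$. The case $q=1$ is the log-sum penalty behind reweighted $l_1$-minimization \cite{CWB}. For fixed $q$, we define the \emph{recovery set}
\[
R(A,x)=\{p>0:\ x\text{ is the unique minimizer of (\ref{model}) with }b=Ax\}.
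\]

Two results of \cite{WZWR} concern this set. By their Theorem 1, it contains an interval $(0,p^*)$ if $x$ is the unique sparsest solution. By their Corollary 3 and Theorem 3, it is all of $(0,\infty)$ if $A$ has a small restricted isometry constant. Their paper closes by asking for an expression for $p^*$.

Since the normalized penalty tends to $\|y\|_0$ as $p\to0$, one might expect that lowering $p$ never destroys recovery. The best $p^*$ would then describe $R(A,x)$ completely. We determine how badly this can fail.

\subsection{Alternative models and recovery conditions}
Equivalence with $l_0$-minimization for small parameters is known for many concave penalties \cite{RSS,PYL}. Shen, Fang and Li \cite{SFL} showed that log-sum minimization with a suitable parameter succeeds when $\delta_{3k}<1$.

Gribonval and Nielsen \cite{GN} proved that if $l_1$-minimization recovers \emph{all} $k$-sparse vectors, then so does every penalty in a large class that includes (\ref{model}). Cai and Zhang \cite{CZ} proved that $\delta_{2k}<1/\sqrt2$ suffices for this. Davies and Gribonval \cite{DG} had shown that $l_1$-minimization can fail above that value.

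For a \emph{single} vector, a more concave penalty can be worse. Wang, Xu and Tang \cite[Example 1]{WXT} give a vector that is recovered by $l_1$-minimization but not by $l_{1/2}$-minimization. This is the closest earlier result that we know, and it exhibits one loss of recovery.

\subsection{Parameter selection and solution paths}
Algorithms for logarithmic penalties often change the parameter as they run \cite{YX,MRO}, so it is natural to ask how the minimizer depends on it. Exponentially long solution paths are known for parametric integer programs \cite{Car}, support vector machines \cite{GJM} and the Lasso \cite{MY}.

A long path does not imply a disconnected recovery set. If the feasible set is fixed and the objective is affine in the parameter, then each point is optimal on an interval of parameters. In our examples the minimizer leaves the true signal and returns to exactly that signal exponentially many times.

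We borrow two ideas. The first is to place many candidates on a parabola by means of digit expansions, as is done for shadows of $0/1$ polytopes \cite{HY}. The second is to obtain restricted isometry constants near $1/\sqrt2$ from a kernel vector with two magnitudes, which is due to \cite{DG}.

\subsection{The main contribution of this paper}
Our results are the following.

i. For every $0<q\le1$, the recovery sets of unique sparsest solutions are exactly the finite unions of open intervals that contain some $(0,p_0)$ (Theorem \ref{thm:all}). With signed amplitudes and suitable nodes, all of them occur for power-sum matrices (Theorem \ref{thm:power}).

ii. For every $0<q\le1$, a $k$-sparse signal and a matrix of rank $m$, the recovery set has at most $1+\lfloor k/2\rfloor\binom nm$ components (Theorem \ref{thm:upper}). Thus it is connected when $k=1$. For $x=(1,1,0,\dots,0)$ and $3\le m\le n-2$, it can have more than $\lfloor(n-3)/(m-1)\rfloor^{m-1}$ components (Theorem \ref{thm:two}).

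iii. For $q=1$ and any $\delta\in(1/\sqrt2,1)$, every set in i occurs with $\delta_{2k}\le\delta$ once $k$ is large enough (Theorem \ref{thm:ripall}). Hence the constant $1/\sqrt2$ cannot be raised even if we only ask for the recovery set to be an interval.

iv. For $q=1$ and the same $\delta$, there are examples with $\delta_{2k}\le\delta$, kernel dimension $d\ge2$ and more than $(n/4d)^{d-1}$ components, whenever $k\ge C_\delta$ and $n\ge C_\delta(k+d)$ (Theorem \ref{thm:ripexp}). This is optimal up to a factor $k^2e^{O(d)}$, and it is exponential in $n$ when $d$ is proportional to $n$. The signal is recovered by $l_1$-minimization.

Section 2 treats general matrices, Section 3 treats matrices with the restricted isometry property (RIP), and Section 4 treats power sums.

\subsection{Some symbols}
It is convenient to use $t=1/p$. We write
\[
H_t(y)=\sum_i\log(1+t|y_i|^q),\qquad P_y(t)=e^{H_t(y)}=\prod_i(1+t|y_i|^q),
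\]
and call $H_t(y)$ the \emph{cost} of $y$. A \emph{solution} is a vector $y$ with $Ay=Ax$. It is \emph{basic} if the columns indexed by its support $\supp y$ are linearly independent. The standard basis vectors are $e_i$, and $\one$ is a vector of ones.

For $z\in\R^r$ put $\Sigma z=z_1+\dots+z_r$. Given a positive integer $s$, put
\[
Z_i=s^{i-1}\{0,1,\dots,s-1\}.
\]
Then $\Sigma$ maps $Z_1\times\dots\times Z_r$ bijectively onto $\{0,1,\dots,s^r-1\}$.

\section{The recovery set of the logarithmic alternative model}
A small example already has a disconnected recovery set.

\begin{example}
Let $q=1$, $x=(6,6,0,0,0)$ and $y=(0,0,12,1,1)$. Let $A\in\R^{4\times5}$ have kernel spanned by $y-x$. The only basic solutions are $x$ and $y$, and
\[
P_y(t)-P_x(t)=t(4t-1)(3t-2).
\]
By Lemma \ref{lem:basic} below, $R(A,x)=(0,\frac32)\cup(4,\infty)$.
\end{example}

In the rest of this section $q\in(0,1]$ is arbitrary. Part (a) of the first lemma is essentially \cite[Lemma 1]{WZWR}.

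\begin{lemma}\label{lem:basic}
Fix $x$ and $p$.
\begin{enumerate}
\item[(a)] Model (\ref{model}) has a minimizer, and every minimizer is basic.
\item[(b)] If $y,y'$ are solutions, $y$ is basic and $\supp y'\subseteq\supp y$, then $y=y'$.
\item[(c)] The matrices $A$ with $p\in R(A,x)$ form an open set. So do the matrices of rank $m$ for which some solution costs strictly less than $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The cost is continuous and has bounded sublevel sets. If $0\ne v\in\Ker A$ is supported in $\supp y$, then $\sigma\mapsto H_t(y+\sigma v)$ is strictly concave near $0$, so $y$ is not a minimizer.

(b) The kernel vector $y-y'$ is supported on independent columns.

(c) Let $p\in R(A,x)$ and $A_j\to A$, and let $y_j$ be any minimizer for $(A_j,A_jx)$. The $y_j$ are bounded. Each limit point is a solution for $A$ of cost at most $H_t(x)$, so $y_j\to x$. For large $j$ we have $\supp x\subseteq\supp y_j$, and (a) and (b) give $y_j=x$.

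For the second statement, let $y$ be a cheaper solution for $A$. For $A'$ near $A$, the vector $y+(A')^\dagger A'(x-y)$ is a solution for $A'$, and it tends to $y$ as $A'\to A$.
\end{proof}

By part (a),
\begin{equation}\label{criterion}
1/t\in R(A,x)\iff P_y(t)>P_x(t)\ \text{ for every basic solution } y\ne x .
\end{equation}

\begin{definition}
A set $E\subseteq(0,\infty)$ is \emph{admissible} if it is a finite union of open intervals and contains $(0,p_0)$ for some $p_0>0$. Let $Q_E$ be the monic polynomial whose roots are the reciprocals of the boundary points of $E$ in $(0,\infty)$. A root is taken to be double if $E$ lies on both sides of the boundary point, and simple otherwise. We put $g(E)=\deg Q_E$.
\end{definition}

For $t>0$ we then have $1/t\in E$ if and only if $Q_E(t)>0$.

\begin{theorem}\label{thm:all}
Let $0<q\le1$. If $x$ is the unique sparsest solution, then $R(A,x)$ is admissible. Conversely, let $E$ be admissible and $k\ge\max\{g(E),1\}$. Then $E=R(A,x)$ for some $A\in\R^{2k\times(2k+1)}$ and some $k$-sparse $x$ that is the unique sparsest solution.
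\end{theorem}
\begin{proof}
There are finitely many basic solutions $y\ne x$, and each has $\deg P_y>\deg P_x$. So (\ref{criterion}) gives the first statement.

For the converse, let $P(t)=\prod_{l=1}^k(1+lt)$ and
\[
\tilde P(t)=P(t)+\eps\,t^{k+1-g(E)}Q_E(t).
\]
For small $\eps>0$, this polynomial of degree $k+1$ has a simple real root near each $-1/l$. The product of its roots is $(-1)^{k+1}/\eps$, so the remaining root is negative and of large modulus. Hence $\tilde P(t)=\prod_{l=0}^k(1+c_lt)$ with distinct $c_l>0$. Put
\[
x=(1^{1/q},\dots,k^{1/q};\,0,\dots,0),\qquad y=(0,\dots,0;\,c_0^{1/q},\dots,c_k^{1/q}),
\]
and choose $A$ with kernel spanned by $y-x$. Every solution other than $x$ and $y$ has $2k+1$ nonzero entries and is not basic. Since $P_y-P_x=\tilde P-P$ has the sign of $Q_E$ on $(0,\infty)$, we get $R(A,x)=E$.
\end{proof}

We next bound the number of connected components in terms of the size of the problem.

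\begin{theorem}\label{thm:upper}
Let $0<q\le1$, let $A\in\R^{m\times n}$ have rank $m<n$, put $d=n-m$, and let $\|x\|_0=k\ge1$. The number of components of $R(A,x)$ is at most
\[
1+\Big\lfloor\frac k2\Big\rfloor\min\left\{\binom nm,\ k\binom{n-1}{d-1}\right\}.
\]
\end{theorem}
\begin{proof}
Extend the support of a basic solution $y\ne x$ to a set of $m$ independent columns. This set determines $y$, so it does not contain $\supp x$. Its complement is therefore a $d$-element set meeting $\supp x$. Thus the minimum in the statement bounds the number of such $y$.

If $P_y=P_x$ for one of them, then $R(A,x)$ is empty. Otherwise $P_y-P_x$ is a nonzero polynomial without constant term whose coefficients in degrees above $k$ are nonnegative. By Descartes' rule of signs, it has at most $k$ positive roots, counted with multiplicity. Each compact component of $\{t>0:P_y(t)\le P_x(t)\}$ contains at least two of them, so there are at most $\lfloor k/2\rfloor$ such components. By (\ref{criterion}), in the variable $t$, each gap between consecutive components of $R(A,x)$ contains such a compact component for some $y$.
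\end{proof}

\subsection{A signal with two unit entries}
For $k=2$, each competitor accounts for at most one gap. To approach the bound, we need many competitors that beat $x$ on disjoint intervals. We start with one competitor whose cost is tangent to that of $x$, and then split it.

\begin{definition}
Two vectors $x,y$, possibly of different lengths, form a \emph{tangent pair} if $y\ge0$, the entries $y_1,y_2$ are positive and different, and for some $\gamma>0$
\[
H_t(y)-H_t(x)=\gamma(t-1)^2+O(|t-1|^3).
\]
\end{definition}

\begin{lemma}\label{lem:taylor}
For a tangent pair, small $\theta$, and small $w$ supported in $\supp y$,
\begin{equation}\label{taylor}
H_{1+\theta}(y+w)-H_{1+\theta}(x)=\ell(w)+\theta\ell'(w)-B(w,w)+\gamma\theta^2+O\big((|\theta|+\|w\|_2)^3\big).
\end{equation}
Here $B$ is a positive definite symmetric bilinear form, and $\ell,\ell'$ are linear forms whose restrictions to $\mathrm{span}(e_1,e_2)$ are independent.
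\end{lemma}
\begin{proof}
This is Taylor's formula. The form $B$ is positive definite because $\log(1+u^q)$ has negative second derivative for $u>0$. We have $\ell(e_i)=qy_i^{q-1}/(1+y_i^q)$ and $\ell'(e_i)=\ell(e_i)/(1+y_i^q)$, so independence follows from $y_1\ne y_2$.
\end{proof}

\begin{lemma}\label{lem:seed}
Let $m\ge3$. There are $X>0$, a vector $b\in\R^m$ with positive entries, and $u_+,u_-\in\R^m$ with the following properties. The vectors $(X,X)$ and $b$ form a tangent pair, and the minimizers of $H_1$ subject to $[u_+\ u_-\ I_m]\,y=b$ are exactly $(X,X;0)$ and $(0,0;b)$.
\end{lemma}
\begin{proof}
Let $\xi=X^q$ be large, and consider the equation
\[
(m-1)\frac{\beta}{1+\beta}-1=\frac{(1+\beta)^{m-1}}{(1+\xi)^2}-\frac2{1+\xi}.
\]
The left side changes sign at $\beta=1/(m-2)$, and the right side tends to zero locally uniformly as $\xi\to\infty$. So there is a root $\beta$ tending to $1/(m-2)$. Define $\alpha$ by $(1+\alpha)(1+\beta)^{m-1}=(1+\xi)^2$, and put
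\[
b=(\alpha^{1/q},\beta^{1/q},\dots,\beta^{1/q}).
\]
Then $b_1\asymp X^2$ and $b_2\asymp1$. The two equations say that
\[
\log(1+\alpha t)+(m-1)\log(1+\beta t)-2\log(1+\xi t)
\]
vanishes at $t=1$ together with its derivative. Its second derivative there tends to $1-1/(m-1)>0$. So we have a tangent pair, and both costs at $t=1$ equal $2q\log X+o(1)$.

Let $f=(0,1,\dots,1)$ and $u_\pm=X^{-1}(b/2\pm X^{3/4}f)$. A basic solution that uses both $u_\pm$ is $(X,X;0)$ by Lemma \ref{lem:basic}(b), and one that uses neither is $(0,0;b)$. Suppose that it uses exactly one, with coefficient $\sigma X$. Its last $m$ entries are $(1-\sigma/2)b\mp\sigma X^{3/4}f$, and one of them must vanish.

If the first vanishes, then $\sigma=2$, and the cost is at least $q(1+\frac34(m-1))\log X\ge\frac52q\log X$. If another vanishes, then $|\sigma|\asymp X^{-3/4}$. The solution then has one entry of order $X^{1/4}$ and one of order $X^2$, so its cost is at least $\frac94q\log X-O(1)$. For large $X$, neither is a minimizer.
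\end{proof}

\begin{theorem}\label{thm:two}
Let $0<q\le1$, $3\le m\le n-2$ and $x=(1,1,0,\dots,0)\in\R^n$. There is a nonempty open set of matrices $A\in\R^{m\times n}$ for which any $m$ columns are independent, $x$ is the unique sparsest solution, and $R(A,x)$ has at least
\[
1+\Big\lfloor\frac{n-3}{m-1}\Big\rfloor^{m-1}
\]
components.
\end{theorem}
\begin{proof}
Put $r=m-1$ and $s=\lfloor(n-3)/r\rfloor$, and take $X,b,u_\pm$ from Lemma \ref{lem:seed}. Since $R(A,Xx)=X^qR(A,x)$, we may replace $x$ by $(X,X,0,\dots,0)$. We use (\ref{taylor}) with $y=b$.

\emph{Step 1: the directions.} The space $W=\Ker\ell\cap\Ker\ell'$ has dimension $r-1\ge1$. Choose $w_0\in\Ker\ell$ that is $B$-orthogonal to $W$ and has $\ell'(w_0)=-2\gamma$. In the Euclidean space $(W,B)$, take a regular simplex with centre $0$ and vertices $v_1,\dots,v_r$. Scale it so that $B(v_i,v_j)=-\gamma-B(w_0,w_0)$ for $i\ne j$. The vectors $w_i=w_0+v_i$ satisfy
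\[
\ell(w_i)=0,\qquad\ell'(w_i)=-2\gamma,\qquad B(w_i,w_j)=-\gamma\quad(i\ne j).
\]
With $\kappa=\gamma+B(w_1,w_1)$, it follows that
\begin{equation}\label{gram}
-B\Big(\sum_iz_iw_i,\sum_iz_iw_i\Big)=\gamma(\Sigma z)^2-\kappa\|z\|_2^2 .
\end{equation}
Fix also $w_*$ with $\ell(w_*)=1$.

\emph{Step 2: the matrix.} Let $A_\eps$ have the columns $u_+$, $u_-$,
\[
a_{i,j}=e_i-\frac{\eps jw_i+\kappa\eps^2j^2w_*}{b_i}\quad(1\le i\le r,\ j\in Z_i),\qquad a_m=e_m+\frac{\gamma\eps^2w_*}{8b_m},
\]
followed by $n-3-rs$ zero columns. Then $A_\eps x=b$.

Let $z\in\prod_iZ_i$. For small $\eps$ there is a unique solution $Y(z)$ supported on the columns $a_{1,z_1},\dots,a_{r,z_r},a_m$. Its vector of coefficients $Y\in\R^m$ satisfies $Y=b+O(\eps)$. Substituting this into the linear system gives
\[
Y-b=\eps\sum_{i=1}^r\frac{Y_i}{b_i}z_iw_i+\eps^2\Big(\kappa\|z\|_2^2-\frac\gamma8\Big)w_*+O(\eps^3).
\]
Thus $\ell(Y-b)=\eps^2(\kappa\|z\|_2^2-\gamma/8)+O(\eps^3)$ and $Y-b=\eps\sum_i z_iw_i+O(\eps^2)$. By (\ref{taylor}) and (\ref{gram}), for each fixed $\theta$,
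\begin{equation}\label{parabola}
H_{1+\eps\theta}(Y(z))-H_{1+\eps\theta}(x)=\gamma\eps^2\Big((\theta-\Sigma z)^2-\frac18\Big)+O(\eps^3).
\end{equation}

\emph{Step 3: there are no other minimizers.} Fix $\theta$ and let $\eps\to0$. The minimizers for $A_\eps$ and $t=1+\eps\theta$ are bounded. Any limit point is a solution for $A_0$ of cost at most $H_1(x)$. The nonzero columns of $A_0$ are $u_\pm$ and copies of the $e_i$.

Merging two nonzero coefficients of equal columns strictly lowers the cost, since
\[
1+|a+a'|^q<(1+|a|^q)(1+|a'|^q)\qquad(aa'\ne0).
\]
So does deleting a nonzero coefficient of a zero column. By Lemma \ref{lem:seed}, the limit point is therefore either $x$, or a vector with coefficient $b_i$ on exactly one copy of each $e_i$. For small $\eps$, the support of each minimizer thus contains $\supp x$ or some $\supp Y(z)$. By Lemma \ref{lem:basic}(a) and (b), the minimizer is $x$ or $Y(z)$.

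\emph{Step 4: counting.} Take $\eps>0$ small enough for all the values $\theta\in\{-\frac12,0,\frac12,\dots,s^r-\frac12\}$. If $\theta$ is an integer, then (\ref{parabola}) is negative for the $z$ with $\Sigma z=\theta$, and recovery fails. Otherwise (\ref{parabola}) is positive for every $z$, and $x$ is the unique minimizer. We have found $s^r+1$ successes separated by $s^r$ failures.

By Lemma \ref{lem:basic}(c), these finitely many outcomes persist for all $A$ near $A_\eps$. Outside a proper algebraic subset, any $m$ columns of $A$ are independent. Since $m\ge3$, we may also require that $Ax$ lie in the span of no pair of columns other than the first two. The remaining matrices form the required open set.
\end{proof}

\begin{remark}
For $n=3m$, the theorem gives more than $3^{m-1}$ components. In general, the bounds of Theorems \ref{thm:upper} and \ref{thm:two} for $k=2$ differ by a factor at most $ne^{O(m)}$. The maximal number of components is therefore $\binom nm^{1-o(1)}$ when $m\to\infty$ and $n/m\to\infty$.
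\end{remark}

\section{The recovery set under the restricted isometry property}
The matrices just constructed have nearly equal columns. We now show that good conditioning does not remove the phenomenon. Throughout this section $q=1$.

Recall that $\delta_{2k}(A)$ is the least $\delta$ such that
\[
(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2
\]
for all $2k$-sparse $u$. The following positive result is known.

\begin{proposition}[\cite{CZ,GN}]\label{prop:known}
If $\delta_{2k}(A)<1/\sqrt2$, then $R(A,x)=(0,\infty)$ for every $k$-sparse $x$.
\end{proposition}

Indeed, by \cite{CZ}, $l_1$-minimization then recovers all $k$-sparse vectors. So the $k$ largest entries of a nonzero kernel vector carry less than half of its $l_1$ norm. As $\log(1+tu)/u$ decreases in $u$, they also carry less than half of its cost, and subadditivity gives recovery. This is also the argument of \cite[Corollary 3]{WZWR}.

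We shall specify matrices by their kernels. For a subspace $N\subseteq\R^n$, let $\Pi_N$ be the orthogonal projection onto $N$. For an index set $T$, let $\Pi_T$ be the coordinate projection. Put
\[
\rho(N)=\max_{|T|\le2k}\|\Pi_T\Pi_N\|^2=\max_{|T|\le 2k}\ \max_{0\ne u\in N}\frac{\|\Pi_Tu\|_2^2}{\|u\|_2^2}.
\]
This quantity is continuous in $N$. If $N_1$ and $N_2$ are supported on disjoint sets of coordinates, then $\rho(N_1\oplus N_2)\le\max\{\rho(N_1),\rho(N_2)\}$.

\begin{lemma}\label{lem:kernel}
If $\dim N=d$ and $\rho(N)\le2\delta/(1+\delta)$, then some $A\in\R^{(n-d)\times n}$ has kernel $N$ and $\delta_{2k}(A)\le\delta$.
\end{lemma}
\begin{proof}
Take as rows an orthonormal basis of $N^\perp$ multiplied by $\sqrt{1+\delta}$. Then $\|Au\|_2^2=(1+\delta)(\|u\|_2^2-\|\Pi_Nu\|_2^2)$. For $2k$-sparse $u$ we have $0\le\|\Pi_Nu\|_2^2\le\rho(N)\|u\|_2^2$, which gives both bounds.
\end{proof}

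\begin{theorem}\label{thm:ripall}
Let $q=1$ and $1/\sqrt2<\delta<1$. There is $C_1=C_1(\delta)$ with the following property. For every admissible $E$ and every $k\ge C_1(g(E)+1)$, there are $n\le4k$, a matrix $A\in\R^{(n-1)\times n}$ with $\delta_{2k}(A)\le\delta$, and a nonnegative $k$-sparse $x$ with $R(A,x)=E$.
\end{theorem}
\begin{proof}
Put $g=g(E)$, $J=g+1$, $k_0=k-J$, $L=\lceil(1+\sqrt2)k_0\rceil$ and $\alpha=k_0/L$. For large $C_1$ we have $k_0+2J\le L\le3k$, and in particular $L>k$. Let $n=k+L$, and split the coordinates into groups of sizes $J$, $k_0$ and $L$.

The vector $v^0=(0;-\one;\alpha\one)$ satisfies
\[
\rho(\R v^0)=\frac{k_0+(k_0+2J)\alpha^2}{k_0(1+\alpha)}.
\]
As $k/J\to\infty$, we have $\alpha\to\sqrt2-1$, and this ratio tends to $2\sqrt2-2$. The assumption $\delta>1/\sqrt2$ means that $2\sqrt2-2<2\delta/(1+\delta)$. So we can fix $C_1$ such that
\begin{equation}\label{rho0}
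\rho(\R v^0)<\frac{2\delta}{1+\delta}.
\end{equation}

\emph{Step 1: the two solutions.} Let
\[
\Psi(u)=L\log(1+\alpha u)-k_0\log(1+u),\qquad P(t)=\prod_{l=1}^J(1+lt).
\]
Then $\Psi(0)=\Psi'(0)=0$, and $\Psi'(u)>0$ for $u>0$. For a small $\lambda>0$, put
\[
F(t)=P(t)\,\frac{1-e^{-\Psi(\lambda t)}}{t}\ \ge0 .
\]
We can write $F(t)=\lambda^2tP(t)\chi(\lambda t)$ with $\chi$ smooth on $[0,\infty)$. Fix $t_*>0$ larger than all the roots $t_1,\dots,t_g$ of $Q_E$. On $[0,t_*]$, the function $F$ and each of its derivatives are $O(\lambda^2)$.

Let $I$ be the Hermite interpolant of $F$ at $t_1,\dots,t_g$, with $I=0$ if $g=0$. It has degree less than $g$ and coefficients $O(\lambda^2)$. Put $D=\lambda^{3/2}Q_E-I$. The roots of $P$ are simple and real, so for small $\lambda$
\[
P(t)+tD(t)=\prod_{l=1}^J(1+a_lt),\qquad a_l=l+O(\lambda^{3/2}),
\]
with real $a_l$. Define
\begin{equation}\label{pair}
x=(1,\dots,J;\ \lambda\one;\ 0),\qquad y=(a_1,\dots,a_J;\ 0;\ \lambda\alpha\one),\qquad v=y-x .
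\end{equation}
Since $v/\lambda\to v^0$, inequality (\ref{rho0}) holds for $\R v$ when $\lambda$ is small. Lemma \ref{lem:kernel} gives $A$ with kernel $\R v$ and $\delta_{2k}(A)\le\delta$.

\emph{Step 2: their costs.} Direct substitution gives
\begin{equation}\label{ratio}
\frac{P_y(t)}{P_x(t)}-1=\frac{te^{\Psi(\lambda t)}}{P(t)}\big(D(t)+F(t)\big).
\end{equation}
On $[0,t_*]$, the remainder formula for interpolation gives
\begin{equation}\label{remainder}
D(t)+F(t)=Q_E(t)\big(\lambda^{3/2}+F[t_1,\dots,t_g,t]\big).
\end{equation}
The divided difference is smooth in $t$ and is $O(\lambda^2)$, so the last factor is positive. For $t\ge t_*$ we have $|I(t)|\le O(\lambda^2)Q_E(t)$ and $F(t)\ge0$, so $D(t)+F(t)>0$. Hence $P_y-P_x$ has the sign of $Q_E$ on all of $(0,\infty)$.

\emph{Step 3: the other basic solutions.} Any other basic solution $x+\sigma v$ has a zero among its first $J$ entries. This forces $|\sigma|\ge c\lambda^{-3/2}$, with $c>0$ independent of $\lambda$. Its last $L>k$ entries then have modulus at least $c\alpha\lambda^{-1/2}>\|x\|_\infty$. It therefore costs more than $x$ for every $t$, and (\ref{criterion}) gives $R(A,x)=E$.
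\end{proof}

Since $\delta<1$, the signal is the unique sparsest solution, here and below.

\subsection{Exponentially many components}
We now enlarge the kernel without spoiling the restricted isometry constant. The new directions come from a standard random subspace.

\begin{lemma}\label{lem:spread}
There is an absolute constant $C_0$ such that, for $k,r\ge1$ and $n_1\ge C_0(k+r)$, some $r$-dimensional subspace $V\subset\R^{n_1}$ is orthogonal to $\one$ and has $\rho(V)\le1/4$.
\end{lemma}
\begin{proof}
We use the following bounds \cite[Theorem II.13]{DS}. For an $a\times a'$ standard Gaussian matrix with $a\ge a'$, each of the events $s_{\max}>\sqrt a+\sqrt{a'}+u$ and $s_{\min}<\sqrt a-\sqrt{a'}-u$ has probability at most $e^{-u^2/2}$.

Apply them with $u=\sqrt{n_1}/4$ to an $n_1\times(r+1)$ Gaussian matrix and to its submatrices with $2k$ rows, transposed if necessary. For large $C_0$,
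\[
\sqrt{2k}+\sqrt{r+1}\le\frac{\sqrt{n_1}}{12},\qquad\Big(1+\binom{n_1}{2k}\Big)e^{-n_1/32}<1 .
\]
So some matrix has $s_{\min}\ge\frac23\sqrt{n_1}$ while all those submatrices have norm at most $\frac13\sqrt{n_1}$. Its range has dimension $r+1$ and $\rho\le1/4$. Take $V$ inside the intersection of this range with $\one^\perp$.
\end{proof}

\begin{theorem}\label{thm:ripexp}
Let $q=1$ and $1/\sqrt2<\delta<1$. There is $C_2=C_2(\delta)$ such that, whenever $k\ge C_2$, $d\ge2$ and $n\ge C_2(k+d)$, there are $A\in\R^{(n-d)\times n}$ of full row rank and a nonnegative $k$-sparse $x$ with the following properties:
\begin{enumerate}
\item[(a)] $\delta_{2k}(A)\le\delta$;
\item[(b)] $x$ is the unique solution of least $l_1$ norm;
\item[(c)] $R(A,x)$ has more than $(n/4d)^{d-1}$ components.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $C_2=\max\{3C_1,2C_0,16\}$.

\emph{Step 1: a tangent pair.} Apply the preceding construction with $E=(0,1)\cup(1,\infty)$, so that $Q_E(t)=(t-1)^2$. Denote the vectors in (\ref{pair}) by $x^0,y,v\in\R^{n_0}$, where $n_0\le4k$. By (\ref{ratio}) and (\ref{remainder}), $x^0$ and $y$ form a tangent pair. By Step 3 of that proof, they are the only minimizers of $H_1$ on $x^0+\R v$.

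Let $S=\supp x^0$, and consider the following conditions on a subspace $N$:
\begin{equation}\label{open}
\rho(N)<\frac{2\delta}{1+\delta},\qquad\sum_{i\in S}u_i+\sum_{i\notin S}|u_i|>0\quad\text{for all }0\ne u\in N .
\end{equation}
Both are open conditions on $N$. For $N=\Ker A$, the second implies that a positive vector supported on $S$ is the unique solution of least $l_1$ norm.

The line $\R v$ satisfies (\ref{open}) for small $\lambda$. The first condition was checked above. The sum in the second equals $D(0)=\lambda^{3/2}+O(\lambda^2)$ for $u=v$, and $2\lambda k_0-D(0)$ for $u=-v$. From now on $\lambda$ is fixed.

By Lemma \ref{lem:taylor}, there are $w,w_*\in\mathrm{span}(e_1,e_2)$ with
\[
\ell(w)=0,\qquad\ell'(w)=-2\gamma,\qquad\ell(w_*)=\ell'(w_*)=1 .
\]

\emph{Step 2: the kernel.} Put $r=d-1$, $s=\lceil n/4d\rceil$ and $n_1=n-n_0-rs$. Then $s\ge4$ and $n_1\ge n/2$. Take $V\subset\R^{n_1}$ from Lemma \ref{lem:spread}. For a large $\Gamma$, choose a linear isomorphism $G:\R^r\to V$ with
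\begin{equation}\label{Gform}
\tfrac12\|Gz\|_2^2=\Gamma\|z\|_2^2-\big(\gamma+B(w,w)\big)(\Sigma z)^2 .
\end{equation}
This is possible because the right side is positive definite.

Let $M_i=\max Z_i$ and $\mathcal B=\prod_i[0,M_i]$. Choose $\beta>\max_{z\in\mathcal B}\|Gz\|_\infty$, and put $\Lambda=n_1\beta+\sum_iM_i$. For $j\in Z_i$ let
\[
\omega_{ij}=\begin{cases}1+\eps\mu_{ij},&j\in\{0,M_i\},\\ \eps\mu_{ij},&\text{otherwise},\end{cases}
\]
where the $\mu_{ij}$ will be chosen in Step 4. Define a linear map $\Phi_\eps:\R\times\R^r\to\R^{n_0}\times\R^{n_1}\times\R^{rs}$ by
\[
\Phi_\eps(\sigma,\zeta)=\Big(\sigma(v-\eps\Lambda w_*)+(\Sigma\zeta)w;\ \ \eps\sigma\beta\one+G\zeta;\ \ \big(\omega_{ij}(\zeta_i-\eps\sigma j)\big)_{i\le r,\,j\in Z_i}\Big).
\]
The map $\Phi_0$ is injective, so the range $N_\eps$ has dimension $d$ for small $\eps$. Our signal is $x=(x^0;0;0)$, and our set of solutions is $x+N_\eps$.

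\emph{Step 3: the choice of $\Gamma$.} The map $\Phi_0$ does not involve $\beta$, $\Lambda$ or the $\mu_{ij}$. As $\Gamma\to\infty$, we have $\|G^{-1}\|\to0$, and therefore $N_0\to\R v\oplus V\oplus\{0\}$. This limit satisfies (\ref{open}), so $N_0$ does too for large $\Gamma$.

The function $H_1$ is nonnegative and is $1$-Lipschitz for the $l_1$ norm. Also $H_1(x^0+\sigma v)\ge H_1(x)$ for every $\sigma$. Hence
\[
H_1(x+\Phi_0(\sigma,\zeta))-H_1(x)\ge\log(1+\|G\zeta\|_\infty)-\min\{H_1(x),\ r\|w\|_1\|\zeta\|_\infty\}.
\]
For large $\Gamma$, the right side is positive whenever $r\|w\|_1\|\zeta\|_\infty=H_1(x)$. By concavity and monotonicity of the logarithm along rays, it is then positive for all $\zeta\ne0$.

Fix such a $\Gamma$. The minimizers of $H_1$ on $x+N_0$ now correspond exactly to $(\sigma,\zeta)=(0,0)$ and $(1,0)$. For any fixed $\mu_{ij}$ and small $\eps$, the space $N_\eps$ satisfies (\ref{open}). Lemma \ref{lem:kernel} then gives a matrix $A$ with kernel $N_\eps$ for which (a) and (b) hold.

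\emph{Step 4: the competitors.} For $z\in\R^r$, put $Y(z)=x+\Phi_\eps(1,\eps z)$. Its first block is $y+\eps((\Sigma z)w-\Lambda w_*)$, and its other entries are $O(\eps)$. For fixed $z$ and $\theta$, and $\eps\downarrow0$, formula (\ref{taylor}) gives
\begin{equation}\label{first}
H_{1+\eps\theta}(Y(z))-H_{1+\eps\theta}(x)=\eps\Big(\|\beta\one+Gz\|_1+\sum_i\big(|z_i|+|M_i-z_i|\big)-\Lambda\Big)+O(\eps^2).
\end{equation}
Since $Gz\perp\one$, we have $\|\beta\one+Gz\|_1\ge n_1\beta$, with equality on $\mathcal B$. So the coefficient of $\eps$ is zero on $\mathcal B$ and positive outside it.

For $z\in\mathcal B$ we compute the coefficient of $\eps^2$. The first block contributes
\[
\gamma\theta^2-2\gamma\theta\,\Sigma z-\theta\Lambda-B\big((\Sigma z)w-\Lambda w_*,\,(\Sigma z)w-\Lambda w_*\big).
\]
By $\log(1+tu)=tu-t^2u^2/2+O(u^3)$, the other two blocks contribute
\[
\theta\Lambda+\sum_{i,j}\mu_{ij}|z_i-j|-\frac12\Big(n_1\beta^2+\|Gz\|_2^2+\sum_i\big(z_i^2+(M_i-z_i)^2\big)\Big).
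\]
By (\ref{Gform}), the sum of these two expressions is
\[
\gamma(\theta-\Sigma z)^2+\sum_{i=1}^r\Big(\sum_{j\in Z_i}\mu_{ij}|z_i-j|-\varphi_i(z_i)\Big).
\]
Here each $\varphi_i$ is a quadratic polynomial with leading coefficient $\Gamma+1$. It depends neither on $\theta$ nor on the $\mu_{ij}$.

Let $\psi_i$ be the piecewise linear interpolant of $\varphi_i-\gamma/(8r)$ at the nodes $Z_i$. At each interior node $j$, let $\mu_{ij}$ be half the jump in slope of $\psi_i$. This number is positive because $\varphi_i$ is strictly convex. Subtracting the terms $\mu_{ij}|u-j|$ from $\psi_i(u)$ leaves an affine function on $[0,M_i]$. We write it as $\mu_{i0}|u|+\mu_{iM_i}|u-M_i|$.

With these choices, all $\omega_{ij}$ are positive for small $\eps>0$. For $z\in\prod_iZ_i$ we obtain
\begin{equation}\label{parabola2}
H_{1+\eps\theta}(Y(z))-H_{1+\eps\theta}(x)=\gamma\eps^2\Big((\theta-\Sigma z)^2-\frac18\Big)+O(\eps^3).
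\end{equation}

\emph{Step 5: there are no other minimizers.} Fix $\theta$, and let $x+\Phi_\eps(\sigma,\zeta)$ be a minimizer for $t=1+\eps\theta$. Minimizers are bounded and $\Phi_0$ is injective, so $(\sigma,\zeta)$ stays bounded as $\eps\to0$. By Step 3, its only possible limit points are $(0,0)$ and $(1,0)$. Near $(0,0)$, the support contains $S$, and the minimizer is $x$ by Lemma \ref{lem:basic}.

Suppose that $(\sigma,\zeta)$ is near $(1,0)$. Because the minimizer is basic, the equations expressing its vanishing coordinates determine $(\sigma,\zeta)$ uniquely. The equations from the second and third blocks are homogeneous, so they cannot by themselves determine a nonzero point. Thus a coordinate of the first block vanishes. The only such coordinates near zero are those equal to $\lambda(1-\sigma)$, and hence $\sigma=1$.

The vector $z=\zeta/\eps$ is then determined by some of the equations
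\[
\beta+(Gz)_l=0\quad(l\le n_1),\qquad z_i=j\quad(i\le r,\ j\in Z_i).
\]
It therefore belongs to a finite set that does not depend on $\eps$. For small $\eps$, formula (\ref{first}) excludes the points of this set outside $\mathcal B$. Inside $\mathcal B$, no equation of the first kind holds. So $z\in\prod_iZ_i$.

Finally, take $\eps$ small enough for all $\theta\in\{-\frac12,0,\frac12,\dots,s^r-\frac12\}$. By (\ref{parabola2}), recovery fails at the $s^r$ integers and succeeds at the other $s^r+1$ values. This proves (c).
\end{proof}

By Theorem \ref{thm:upper}, the count in (c) is optimal up to a factor $k^2e^{O(d)}$, even among matrices without RIP. For fixed $k\ge C_2$ and $d\ge2$, the maximal number of components is thus $\Theta(n^{d-1})$. The examples also extend to the usual dimensions of compressed sensing.

\begin{corollary}
Let $q=1$ and $1/\sqrt2<\delta<1$. There are $C,c>0$, depending only on $\delta$, with the following property. Whenever $C\le k\le n$ and $Ck\log(en/k)\le m\le n/2$, there are $A\in\R^{m\times n}$ with $\delta_{2k}(A)\le\delta$ and a $k$-sparse $x$ such that $l_1$-minimization recovers $x$ and $R(A,x)$ has at least $2^{cm}$ components.
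\end{corollary}
\begin{proof}
Put $n'=\lfloor m/2\rfloor$ and $d=\lfloor n'/(2C_2)\rfloor$. For large $C$ we have $d\ge2$ and $n'\ge C_2(k+d)$. Theorem \ref{thm:ripexp} gives $A'\in\R^{(n'-d)\times n'}$ and $x'$ with more than $2^{d-1}\ge2^{cm}$ components.

A normalized Gaussian matrix with at most $n$ columns has $\delta_{2k}\le1/2$ with positive probability, once its number of rows exceeds an absolute constant times $k\log(en/k)$ \cite[Theorem 9.2]{FR}. Take such a matrix $A''$ of size $(m-n'+d)\times(n-n')$. Let $A=\mathrm{diag}(A',A'')$ and $x=(x';0)$. Then $\delta_{2k}(A)\le\delta$. Every minimizer of the cost or of the $l_1$ norm vanishes on the second block, so the conclusions carry over from $(A',x')$.
\end{proof}

\section{Power-sum matrices from the location problem}
The location model of \cite[Section 4]{WZWR} measures powers of time differences of arrival. For one pair of receivers and grid points with delays $\tau_j$, this gives the matrix $(\tau_j^u)_{u,j}$. We show that this structure does not restrict the recovery set, provided that the amplitudes may have either sign and the grid may be chosen freely. We use $2k$ powers, so that one pair identifies every $k$-sparse signal. The model in \cite{WZWR} uses fewer powers and several pairs.

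The next lemma is a real case of the description of polynomial vector fields by their residues, in the spirit of \cite{DES}. We give a direct proof.

\begin{lemma}\label{lem:nodes}
Let $n\ge2$ and $0<c_1<\dots<c_n$. There are $1=\tau_1>\dots>\tau_n>0$ such that $\sum_j(-1)^jc_j\tau_j^u=0$ for $u=1,\dots,n-1$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the convex set of $v\in\R^n$ with $(-1)^j(v_1+\dots+v_j)>0$ for all $j$. It contains the vector $((-1)^jc_j)_j$, and its members have no zero entry. Call $v\in\mathcal V$ \emph{realizable} if there are nodes as in the statement with $\sum_jv_j\tau_j^u=0$ for $1\le u<n$.

The vector $v_j=(-1)^j\binom n{j-1}$ has partial sums $(-1)^j\binom{n-1}{j-1}$, so it lies in $\mathcal V$. It is realizable with $\tau_j=(n+1-j)/n$, since the $n$-th finite difference annihilates polynomials of degree less than $n$.

The Jacobian of the equations with respect to $\tau_2,\dots,\tau_n$ is $(uv_j\tau_j^{u-1})_{u,j}$, which is invertible. By the implicit function theorem, the realizable vectors form an open set.

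Let $v\in\mathcal V$ be a limit of realizable vectors. Passing to a subsequence gives nodes $1=\tau_1\ge\dots\ge\tau_n\ge0$ that satisfy the equations for $v$. Suppose that two nodes coincide or that $\tau_n=0$. There are then at most $n-1$ distinct nonzero nodes, and their columns are independent. So $\sum_{j:\tau_j=1}v_j=0$, which contradicts $v\in\mathcal V$. The realizable vectors therefore also form a closed subset of $\mathcal V$, and connectedness finishes the proof.
\end{proof}

\begin{theorem}\label{thm:power}
Let $0<q\le1$, let $E$ be admissible, and let $k\ge\max\{g(E),1\}$. There are distinct $\tau_1,\dots,\tau_{2k+1}\in(0,1]$ and a real $k$-sparse $x$ such that, for $A=(\tau_j^u)_{1\le u\le2k,\ 1\le j\le2k+1}$, the vector $x$ is the unique sparsest solution and $R(A,x)=E$.
\end{theorem}
\begin{proof}
In the proof of Theorem \ref{thm:all}, the polynomials $P$ and $\tilde P$ have no common root, since $Q_E$ has no negative root. Hence the entries of $y-x$ have distinct nonzero moduli. Permuting coordinates and changing their signs preserves costs and sparsity. We may therefore assume that $y-x=((-1)^jc_j)_j$ with $0<c_1<\dots<c_{2k+1}$. The nodes of Lemma \ref{lem:nodes} give a matrix $A$ of rank $2k$ whose kernel is spanned by $y-x$. This is all that the proof of Theorem \ref{thm:all} requires of $A$.
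\end{proof}

\section{Conclusion}
The constant $p^*$ of \cite{WZWR} describes at best the first component of the recovery set. Above it, any finite pattern of open intervals can occur. The number of components can be exponential, even for a signal with two unit entries. For $q=1$, every parameter succeeds when $\delta_{2k}<1/\sqrt2$, while any larger bound on $\delta_{2k}$ allows arbitrary admissible patterns and exponentially many switches for large $k$.

These are worst-case statements about global minimizers. The intervals of failure that we exhibit in Theorems \ref{thm:two} and \ref{thm:ripexp} are short, and the signals in Section 3 have entries of very different sizes. Two questions remain open. For fixed $m\ge3$, the maximal number of components lies between the orders $n^{m-1}$ and $n^m$. For $q<1$, we have not determined the restricted isometry constant at which the recovery set can first become disconnected.

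\end{document}
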